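\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\script}[1]{\mathcal{#1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Price of Truthful Information Sharing in Managed Location-Reward Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats a repeated game in which $N$ players compete for rewards at different locations and report private observations to a game manager. The manager cannot verify reports and has no probability model. Players are assumed to follow its suggestions, which can include sitting out a round. Two guarantees are required on every sample path, in expectation over the manager's lotteries: no player gains by lying or withholding while the others are honest, and under honest reports no player earns less than her baseline. The question is what fraction of the full-information optimal total utility can then be secured. If rewards are arbitrary functions of the observations, the worst-case answer is exactly $\frac1N\min_{k\in\mathbb{N}}[k-3+\frac{N+2}{k}]\sim 2/\sqrt N$. If each reward is determined by the observations of at most $d$ players, the answer is $\Theta(1/\min[d,\sqrt N])$, and for $d\ge400$ its infimum over $N$ is exactly $1/d$. If each reward is seen directly by some player, the answer lies between $1/4$ and $1/2$. The algorithms use no money, memory, or punishment. The converse bounds hold even for managers that make payments, know all future reports, and meet the guarantees only as time averages.
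\end{abstract}

\section{Introduction}

This paper studies competitors who hold different pieces of information. Pooling these pieces can help the group, but each player decides for herself what to say. The goal is a procedure under which honest sharing serves each player's own interest, and a precise account of what such a procedure must cost.

The starting point is the managed game of Neely \cite{neely}. There, players send a manager their observations, along with the \emph{baseline} actions they would take on their own. The manager returns suggestions that improve a social objective while protecting the baseline utility of every player. This works on arbitrary sample paths and uses no threats. However, it takes the uploaded observations at face value. The current paper removes that assumption for the location-reward game, the running example of \cite{neely}.

\subsection{Game structure}

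On each round a reward appears at every location. Each player picks one location from her own action set, and players who pick the same location divide its reward equally.

The reward at a location is determined by the observations of certain players, called its \emph{witnesses}. Let $d$ be the largest number of witnesses of any location. In \cite{neely} every reward is seen directly by someone, so $d=1$. Larger values arise when a reward can only be inferred by combining several observations. The case $d=N$ places no restriction on how information is distributed.

\subsection{Prior work on truthful sharing}

Truthfulness on every sample path is a form of \emph{ex post} implementation with interdependent values. For generic utilities and multidimensional observations, the only deterministic rules implementable in this sense are constant, even with payments \cite{jmmz}. A related impossibility without payments is in \cite{fnw}. Constant-factor auctions exist for classes of values that are submodular in the observations \cite{sos}, and auctions whose loss is linear in the number of relevant observations are given in \cite{egz}\cite{efmm}. These auctions use money and do not protect a baseline.

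Other approaches assume a known distribution \cite{linking}\cite{gt}\cite{fujii}, audits \cite{audits}, or payments tied to realized utilities \cite{mezzetti}. A $\sqrt N$ loss appears in matching without money when values are private and normalized \cite{ffz}. That setting differs from the present one, where a report changes the apparent values of other players.

Two ideas below come from earlier work. Splitting players at random, so that each is served using the reports of others, is used in \cite{alon}\cite{sos}. Indexing locations by subsets of players resembles the lower bound for oblivious routing in \cite{azar}. The contributions here are a reduction of all managers to fixed shares, the exact ratios, and an algorithm that serves non-witnesses without reducing the offers made to witnesses.

\subsection{Truthful game managers}

The \emph{ratio} of a manager is the fraction of the optimal total utility that it secures while being truthful and protecting all baselines. The optimum is computed with full information and no constraints. Thus, for the objective of total utility, it dominates the lookahead benchmarks of \cite{neely}. The main results are as follows.
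\begin{itemize}
\item With arbitrary information, the best manager for given action sets fixes each player's share of each location before reading any observations (Theorem \ref{thm:shares}). Under such a manager, no lie by any group can help any player.
\item The resulting worst-case ratio for $N$ players is exactly
\begin{equation}\label{eq:rhoN}
\rho_N=\frac1N\min_{k\in\{1,2,\ldots\}}\left[k-3+\frac{N+2}{k}\right].
\end{equation}
If everyone can visit every location, ratio $3/4$ is achievable, and this is optimal for even $N$ (Theorem \ref{thm:exact}).
\item With at most $d$ witnesses per location, ratio $1/(2d+2)$ is achievable for any number of players and locations. This gives $1/4$ for the information structure of \cite{neely}. For $d\ge400$, ratio $1/d$ is achievable, and no larger ratio holds for all $N$ (Theorems \ref{thm:simple}--\ref{thm:converse}).
\end{itemize}

As in \cite{neely}, players are assumed to follow suggestions. One feature is added: a player may be told to sit out. Example 2 shows that, without this or payments, no positive ratio holds for all games. The results concern total utility in location-reward games and in the bundle games of Section \ref{sec:bundles}. They do not cover the arbitrary utility functions and concave objectives of \cite{neely}.

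\section{Examples}

The following examples have two players and two locations. Fix $\epsilon\in(0,1)$.

\subsection{Example 1: A profitable lie}

Location 1 always has reward $\epsilon$. Location 2 has reward $0$ or $1$, seen only by player 1. Player 1 can visit only location 1, while player 2 can visit either. Both baselines are location 1, so each baseline utility is $\epsilon/2$.

A manager that maximizes reported total utility moves player 2 whenever the report is $1$. Player 1 therefore does best by always reporting $1$. If the true reward is $0$, she doubles her utility and player 2 earns nothing. The baseline guarantee holds in the manager's records but fails in fact.

\subsection{Example 2: The need to sit out}

Consider the same game, without payments and with nobody allowed to sit out. If location 2 always has reward $0$, protecting player 2 requires keeping her at location 1 for a limiting fraction $1$ of the rounds. Player 1 then earns $\epsilon/2$. To make lying unprofitable, the manager must also keep player 2 there when the report is always $1$. If that report is true, the total utility is $\epsilon$ and the optimum is $1+\epsilon$.

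Sitting out resolves this. The manager gives player 1 location 1 with probability $1/2$ regardless of her report. It can then use the report freely on behalf of player 2.

\subsection{Example 3: The cost of the baseline}

Now let the rewards be $1$ and $1-\epsilon$, known to all. Player 1 can visit either location and has baseline location 1. Player 2 can visit only location 1, and her baseline is to sit out. Protecting player 1 forces a total of $1$, while the optimum is $2-\epsilon$. Hence no ratio above $1/2$ holds for all games, even with public information.

\section{The general model}

Let $\script{N}=\{1,\ldots,N\}$ be the players, with $N\ge2$, and let $\script{M}$ be a set of $M$ locations. On round $t\in\{0,1,2,\ldots\}$, player $i$ observes an element $\omega_i(t)$ of an abstract set $\Omega_i$. Write $\omega=(\omega_1,\ldots,\omega_N)$. The reward at location $m$ is $r_m(\omega)\in[0,1]$.

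Player $i$ either chooses $\alpha_i\in\script{A}_i\subseteq\script{M}$ or sits out. Let $K_m(\alpha)$ count the players who choose $m$. Player $i$ earns $r_{\alpha_i}(\omega)/K_{\alpha_i}(\alpha)$, or $0$ if she sits out.

A \emph{matching} is a set of pairs $(i,m)$ with $m\in\script{A}_i$ in which no player or location is repeated. The largest possible total utility, $\opt(\omega)$, is the largest total reward of a matching.

\subsection{Assumptions}

Each location has a witness set $\script{W}_m\subseteq\script{N}$, and $r_m$ depends only on the observations of players in $\script{W}_m$. The game has \emph{order} $d$ if $|\script{W}_m|\le d$ for all $m$. If several players see a reward directly, any one of them can be named as its only witness.

The manager knows the action sets, witness sets, and reward functions. Each round it receives from player $i$ a report in $\Omega_i$ and a baseline action $b_i(t)$. It receives nothing else. In particular, it never sees true rewards or earned utilities. Missing reports are replaced by default values, so withholding is a special case of lying.

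Let $x_i$ be the utility of player $i$ when everyone uses the baseline vector $b$. A \emph{sample path} is an arbitrary sequence $\{(\omega(t),b(t))\}$ fixed in advance. Baselines are not assumed to be sincere, since all guarantees hold for every $b$.

\subsection{Requirements on the game manager}

A general manager may randomize, may use the entire past and future of reports and baselines, and may make payments of finite expectation. Let $\overline u_i(t)$ and $\overline w_i(t)$ be the expected utility of player $i$ and the expected payment to her, averaged over the first $t$ rounds, when all reports are honest. Let $\overline u_i'(t)$ and $\overline w_i'(t)$ be these quantities when player $i$ alone sends some other sequence of reports. The manager \emph{achieves ratio} $\rho$ if, for every sample path, player, and such sequence:
\begin{align}
&\limsup_{t\to\infty}\,[\overline u_i'(t)+\overline w_i'(t)-\overline u_i(t)-\overline w_i(t)]\le0\label{eq:T}\\
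&\liminf_{t\to\infty}\,[\overline u_i(t)-\overline x_i(t)]\ge0\label{eq:B}\\
&\liminf_{t\to\infty}\Big[\sum_i\overline u_i(t)-\rho\,\overline{\opt}(t)\Big]\ge0.\label{eq:E}
\end{align}
Here $\overline x_i(t)$ and $\overline{\opt}(t)$ are the corresponding time averages. Payments can supply incentives in \eqref{eq:T}, but do not count toward \eqref{eq:B} or \eqref{eq:E}.

The algorithms below meet a stronger standard. They use only the current round's messages and fresh randomness, and make no payments. For a fixed $b$, let $U_i(\omega';\omega)$ be the expected utility of player $i$ when $\omega'$ is reported and $\omega$ is true. Such a manager achieves ratio $\rho$ \emph{round by round} if, for all $b,\omega,i$ and all $\omega'$ that differ from $\omega$ only in entry $i$:
\begin{align}
U_i(\omega;\omega)&\ge U_i(\omega';\omega)\label{eq:T1}\\
U_i(\omega;\omega)&\ge x_i\label{eq:B1}\\
\textstyle\sum_iU_i(\omega;\omega)&\ge\rho\,\opt(\omega).\label{eq:E1}
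\end{align}
Summing over rounds gives \eqref{eq:T}--\eqref{eq:E}.

Define $\rho^*(N,d)$ as the infimum, over $N$-player games of order $d$, of the supremum ratio achieved by a general manager.

\subsection{Masked games}

The converse bounds use the following reward functions. Fix action sets, nonempty witness sets, and $\epsilon\in(0,1/2]$. In the \emph{masked game}, each witness $j$ of location $m$ observes a digit $\omega_{jm}\in\{0,1,2\}$. The reward $r_m$ is $0$, $\epsilon$, or $1$ according as these digits sum to $0$, $1$, or $2$ modulo $3$. Any one witness can therefore set the reported reward to any of the three values.

\begin{lem}\label{lem:mask} (Limiting allocations) Suppose a general manager achieves ratio $\rho$ in the masked game. Fix $b$. There are non-negative matrices $y(r)=(y_{im}(r))$, one for each $r\in\{0,\epsilon,1\}^M$, such that:

a) All row and column sums are at most $1$, and $y_{im}(r)=0$ for $m\notin\script{A}_i$.

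b) The rows satisfy $r\cdot y_i(r)\ge x_i$ and $\sum_ir\cdot y_i(r)\ge\rho\,\opt$, where $x_i$ and $\opt$ are evaluated at rewards $r$.

c) Suppose $r$ and $r'$ differ only at locations witnessed by $i$. If $r_m=1$, while all other entries of $r$ and all entries of $r'$ are at most $\epsilon$, then $y_{im}(r')\le y_{im}(r)+4\epsilon$.
\end{lem}

\begin{IEEEproof}
Suppose the reports are constantly $\omega$ and the baselines are constantly $b$. Let $y^t_{im}(\omega)$ be the expected fraction of location $m$ that player $i$ collects, averaged over the first $t$ rounds. There are finitely many $\omega$, so all these matrices converge along a common subsequence. The limits $y(\omega)$ satisfy (a), and they satisfy (b) by \eqref{eq:B} and \eqref{eq:E}.

Let $\omega$ and $\omega'$ differ only in the observation of player $i$. Apply \eqref{eq:T} with truth $\omega$ and report $\omega'$, and again with the roles reversed. Adding the two inequalities cancels the payments and gives the standard monotonicity condition:
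\begin{equation}\label{eq:mono}
(r(\omega)-r(\omega'))\cdot(y_i(\omega)-y_i(\omega'))\ge0.
\end{equation}

Define $y(r)$ as the average of $y(\omega)$ over all $\omega$ with reward vector $r$. This preserves (a) and (b). For $r,r'$ as in (c), a fixed shift of the digits of player $i$ is a bijection from the profiles with rewards $r$ to those with rewards $r'$. Averaging \eqref{eq:mono} gives $(r-r')\cdot(y_i(r)-y_i(r'))\ge0$. The coordinates other than $m$ contribute at most $2\epsilon$, and $r_m-r_m'\ge1/2$. This proves (c).
\end{IEEEproof}

\section{Arbitrary information}\label{sec:arbitrary}

This section places no restriction on the witness sets. Given $b$, call a location \emph{claimed} if it is the baseline of some player, and \emph{free} otherwise.

\subsection{The share algorithm}

A \emph{share matrix} for $b$ is a non-negative matrix $z$ with column sums at most $1$, with $z_{im}=0$ for $m\notin\script{A}_i$, and with $z_{im}=1/K_m(b)$ whenever $b_i=m$. For each $b$, the manager fixes such a matrix in advance. On each round it computes the reported reward vector $r$ and proceeds as follows:
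\begin{itemize}
\item (Individual choice) For each player $i$, choose $y_i$ to maximize $r\cdot y_i$ over the set
\[
\script{Y}_i=\Big\{y_i:\ 0\le y_{im}\le z_{im}\ \forall m,\ \ \sum_my_{im}\le1\Big\}.
\]
This is done by taking her shares in decreasing order of reward, until one unit is filled or the shares run out.
\item (Suggestions) Draw a matching that contains each pair $(i,m)$ with probability $y_{im}$. Unmatched players sit out.
\end{itemize}
The second step is possible because every non-negative matrix with row and column sums at most $1$ is a convex combination of partial permutation matrices (the Birkhoff--von Neumann theorem).

For $S\subseteq\script{M}$, write $z_i(S)=\sum_{m\in S}z_{im}$, and let $\nu(S)$ be the largest size of a matching that uses only locations in $S$. Assuming some action set is nonempty, define:
\[
G_z(S)=\sum_i\min[1,z_i(S)],\qquad
\sigma(z)=\min_{S:\nu(S)>0}\frac{G_z(S)}{\nu(S)}.
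\]
Let $\sigma^*=\min_b\max_z\sigma(z)$, where $z$ ranges over the share matrices for $b$. This number depends only on the action sets.

\begin{thm}\label{thm:shares} (Optimality of fixed shares) Fix the action sets.

a) For all reward functions, the share algorithm satisfies \eqref{eq:T1}--\eqref{eq:E1} with $\rho=\sigma(z)$. In particular, ratio $\sigma^*$ is achievable round by round. Further, \eqref{eq:T1} holds for every $\omega'$, however many players lie.

b) For every $\delta>0$, there are reward functions for which no general manager achieves a ratio above $\sigma^*+\delta$.
\end{thm}

\begin{IEEEproof}
The algorithm causes no collisions, so the expected utility of player $i$ is $r(\omega)\cdot y_i$. The set $\script{Y}_i$ does not depend on any report, and honest reports maximize this utility over $\script{Y}_i$. This proves \eqref{eq:T1} for every $\omega'$. Taking only her baseline share is a feasible choice, which proves \eqref{eq:B1}.

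For $\theta\in[0,1]$, let $S_\theta=\{m:r_m(\omega)>\theta\}$. Filling shares in decreasing order places mass $\min[1,z_i(S_\theta)]$ on $S_\theta$. Thus:
\[
\sum_iU_i(\omega;\omega)=\int_0^1G_z(S_\theta)\,d\theta\ge\sigma(z)\int_0^1\nu(S_\theta)\,d\theta.
\]
An optimal matching uses at most $\nu(S_\theta)$ locations of $S_\theta$, so the last integral is at least $\opt(\omega)$. This proves (a).

For (b), take the masked game in which every player witnesses every location. Fix a $b$ that attains the minimum in $\sigma^*$, and suppose ratio $\rho$ is achieved. Let $1_S$ denote the indicator vector of $S$. Using Lemma \ref{lem:mask}, define:
\[
z_{im}=y_{im}(1_{\{m\}}).
\]
Column sums are at most $1$, and Lemma \ref{lem:mask}(b) gives $z_{im}\ge1/K_m(b)$ whenever $b_i=m$. Hence $z$ is a share matrix for $b$. By Lemma \ref{lem:mask}(c), $y_{im}(\epsilon1_S)\le z_{im}+4\epsilon$ for all $i,m,S$. Applying Lemma \ref{lem:mask}(b) to $\epsilon1_S$ and dividing by $\epsilon$ gives:
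\[
\rho\,\nu(S)\le\sum_i\sum_{m\in S}y_{im}(\epsilon1_S)\le G_z(S)+4\epsilon NM.
\]
Therefore $\rho\le\sigma^*+4\epsilon NM$, and $\epsilon$ can be arbitrarily small.
\end{IEEEproof}

\subsection{Performance of the share algorithm}

The \emph{equal share matrix} divides each free location equally among all players who can visit it. The next theorem shows that this simple choice is optimal in the worst case.

\begin{thm}\label{thm:exact} (Ratios for arbitrary information)

a) The equal share matrix has $\sigma(z)\ge\rho_N$ for all action sets and baselines, and some action sets have $\sigma^*=\rho_N$. Hence $\rho^*(N,N)=\rho_N$ for all $N\ge2$.

b) If $\script{A}_i=\script{M}$ for all $i$, the equal share matrix has $\sigma(z)\ge3/4$. If also $N$ is even and $M\ge3N/2$, then $\sigma^*=3/4$.

c) If the locations form a $2^n\times2^n$ grid and all action sets are axis-parallel rectangles, then $\sigma^*\ge1/(4(n+1)^2+1)$.
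\end{thm}

\begin{IEEEproof} (Part a)
Taking $k=2$ in \eqref{eq:rhoN} shows that $\rho_N\le1/2$. Fix $S$ and a matching into $S$ of size $\nu=\nu(S)\le N$. Let $\script{T}$ be the set of players with $z_i(S)\ge1$, and let $s=|\script{T}|$. Then:
\begin{equation}\label{eq:split}
G_z(S)=s+\sum_{m\in S}\sum_{j\notin\script{T}}z_{jm}.
\end{equation}
If $\nu\le2s$, this is at least $\nu/2\ge\rho_N\nu$. So suppose $\nu>2s$.

Discard each matched pair whose player is in $\script{T}$, or whose location is the baseline of a player in $\script{T}$. At most $2s$ pairs are discarded. Consider a remaining pair $(i,m)$. If $m$ is claimed, its inner sum in \eqref{eq:split} is $1$. If $m$ is free, it is divided equally among a group that includes $i\notin\script{T}$ and at most $s$ members of $\script{T}$, so its inner sum is at least $1/(s+1)$. Since $s(s-1)\ge0$ and $\nu\le N$:
\[
G_z(S)\ge s+\frac{\nu-2s}{s+1}=\frac{s(s-1)+\nu}{s+1}\ge\frac{\nu}{N}\cdot\frac{s(s-1)+N}{s+1}.
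\]
With $k=s+1$, the last fraction equals $k-3+(N+2)/k$. Thus $G_z(S)\ge\rho_N\nu$.

For tightness, let $k$ be the smallest minimizer in \eqref{eq:rhoN}. Then $k\ge2$, and comparison with $k-1$ gives $k(k-1)<N+2$. It follows that $2(k-1)\le N$. Create these locations:
\begin{itemize}
\item For each player $j$, a location $a_j$ open only to $j$.
\item For each player $j$, a location $b_j$ open to everyone. This is her baseline.
\item For each set of $k$ players, a location open only to those players. It is identified with that set.
\end{itemize}
Fix any share matrix $z$ for this baseline. Choose disjoint sets of players $\script{T}$ and $\script{P}$ uniformly at random, with sizes $k-1$ and $N-2(k-1)$. Define:
\[
S=\{a_j,b_j:j\in\script{T}\}\cup\{\script{T}\cup\{i\}:i\in\script{P}\}.
\]
Then $\nu(S)=N$: send $j\in\script{T}$ to $a_j$, send $i\in\script{P}$ to $\script{T}\cup\{i\}$, and send the other $k-1$ players to the locations $b_j$. Players outside $\script{T}$ have no share of $a_j$ or $b_j$ for $j\in\script{T}$. Hence:
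\[
G_z(S)\le k-1+\sum_{i\in\script{P}}z_{i,\script{T}\cup\{i\}}.
\]
For a random member $i$ of $\script{P}$, conditioning on the set $\script{T}\cup\{i\}$ leaves $i$ uniform in that set. Each term therefore has mean at most $1/k$. So some $S$ satisfies:
\[
G_z(S)\le k-1+\frac{N-2(k-1)}{k}=N\rho_N.
\]
The value of $\rho^*(N,N)$ now follows from Theorem \ref{thm:shares}.
\end{IEEEproof}

\begin{IEEEproof} (Part b)
Let $S$ contain $h$ claimed and $f$ free locations, so that $\nu(S)=\min[N,h+f]$. If $f\ge N$ then $G_z(S)=N$. Otherwise $z_i(S)=\xi_i+f/N$, where $\xi_i\in[0,1]$ and $\sum_i\xi_i=h$. Since $\min[1,\xi_i+f/N]\ge\xi_i+(1-\xi_i)f/N$:
\[
G_z(S)\ge h+f-hf/N.
\]
The right side is non-decreasing in $h$ and $f$ on $[0,N]$, so it suffices to treat $h+f\le N$. In that case $hf/N\le(h+f)/4$, which gives the bound.

For tightness, give the players distinct baselines and fix any share matrix. Let $S$ consist of $N/2$ fixed free locations and the baselines of a random half of the players. That half contributes $N/2$ to $G_z(S)$, and the other half contributes at most $N/4$ on average, while $\nu(S)=N$.
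\end{IEEEproof}

\begin{IEEEproof} (Part c)
An interval is a disjoint union of dyadic intervals, with at most two of each length. Hence each action set splits into dyadic rectangles, with at most four of each shape. Label each piece by its shape and a distinct index in $\{1,2,3,4\}$, for a total of $L=4(n+1)^2$ labels. Pieces with the same label are equal or disjoint.

For each label, form a share matrix that divides every free location equally among the players whose piece with that label contains it. A piece belonging to $p$ players and containing $f$ free locations of $S$ contributes at least $\min[p,f]$ to $G_z(S)$. This bounds the number of matched pairs, with a free location in $S$, that use that piece and label.

Let $z$ be the average of these $L$ matrices. By concavity, $L\,G_z(S)$ is at least the size of any matching into the free part of $S$. Also, $G_z(S)$ is at least the number of claimed locations in $S$. Adding gives $(L+1)G_z(S)\ge\nu(S)$.
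\end{IEEEproof}

\subsection{Discussion}

Once the shares are fixed, every player wants the manager to know the true rewards, although the players still compete for the same locations. Theorem \ref{thm:shares}(b) shows that, against the worst information structure, payments and foresight add nothing to this arrangement. Neither does trading utility across rounds, which is the purpose of the virtual queues in \cite{neely}.

\section{Rewards with few witnesses}\label{sec:few}

This section considers games of order $d$ and obtains ratios that do not depend on $N$. The offers made to a player now depend on the reports of others, but never on her own.

\subsection{Awards, holders, and routes}

Fix a positive integer $c$. On each round the manager makes the following random draws, independently of each other and of the reported observations:
\begin{itemize}
\item (Awards) Award each claimed location to one of the players who claim it, chosen uniformly.
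\item (Holders) Give each free location at most one \emph{holder}. Each witness who can visit it is chosen with probability $1/d$. With the remaining probability it has no holder.
\item (Colors) Give each player $i$ a uniform color $\chi_i\in\{1,\ldots,c\}$.
\item (Routes) For each free location, draw a uniform ordering of the colors. Its \emph{route} is the first color in this ordering that none of its witnesses has. If there is no such color, it has no route.
\end{itemize}
Let $\beta$ be the probability that $d$ independent uniform colors miss at least one of the $c$ colors, and define $\gamma=\beta/c$. Each free location has a route with probability at least $\beta$. Two properties are used repeatedly:

(P1) If $i\in\script{W}_m$, the route of $m$ is never $\chi_i$.

(P2) The color $\chi_i$ is independent of the collection of all holders and all routes of locations that $i$ does not witness.

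Locations are \emph{ranked} by reported reward, with ties broken by index. To \emph{run a market} for a color on a pool of locations means to find a matching of maximum reported reward between that pool and the players of that color. Ties are broken by a fixed ordering of matchings.

Both algorithms below give each player a set of \emph{offers} in $\script{A}_i$ and suggest her highest ranked offer. A player with no offer sits out.

\begin{lem}\label{lem:offers} (Offers) Suppose that for every outcome of the draws, the offers to each player include her award (if any) and do not depend on her report. Suppose also that no two players are ever sent to the same location. Then \eqref{eq:T1} and \eqref{eq:B1} hold.
\end{lem}

\begin{IEEEproof}
Fix the draws and let the others be honest. An honest report gives player $i$ the best of her offers, and a false report gives her one of the same offers. The expected reward of her award is $x_i$.
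\end{IEEEproof}

For the analysis, fix $\omega$, assume honest reports, and fix an optimal matching. Let $i(m)$ be the player it assigns to $m$. Divide its free locations into a set $\script{O}$, where $i(m)\in\script{W}_m$, and a set $\script{F}$, where $i(m)\notin\script{W}_m$. Let $O$ and $F$ be the total rewards of these sets, and let $X$ be the total reward of all claimed locations. Then:
\begin{equation}\label{eq:three}
\opt(\omega)\le X+O+F.
\end{equation}
Let $U$ denote the expected total utility of the algorithm.

\subsection{A simple algorithm}

Every player is offered her award. In addition, the manager tosses an independent coin to select one of two modes:
\begin{itemize}
\item (Holder mode) With probability $d/(d+1/\gamma)$, offer each free location to its holder.
\item (Market mode) Otherwise, run a market for each color on the locations routed to that color, and offer each player her match.
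\end{itemize}

\begin{thm}\label{thm:simple} (Any order) In every game of order $d$, this algorithm with $c=d+1$ achieves ratio $1/(2d+2)$ round by round.
\end{thm}

\begin{IEEEproof}
Offers to different players are disjoint. By (P1), the market of player $i$ uses no reward that she witnesses. Hence Lemma \ref{lem:offers} applies, and $U\ge X$.

In holder mode, each $m\in\script{O}$ is offered to $i(m)$ with probability $1/d$, so the expected total is at least $O/d$. In market mode, (P2) shows that each $m\in\script{F}$ is routed to the color of $i(m)$ with probability at least $\gamma$. These pairs form feasible matchings in the markets, so the expected total is at least $\gamma F$. Therefore:
\[
U\ge\frac{O+F}{d+1/\gamma}.
\]
With $c=d+1$, one has $\beta=1$ and $1/\gamma=d+1$. Now \eqref{eq:three} gives $\opt(\omega)\le(2d+2)U$.
\end{IEEEproof}

\subsection{An optimal algorithm for large orders}

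Reaching ratio $1/d$ requires running both modes together. This seems to cause collisions, since a market for one color cannot be told which location a holder will choose without using reports from that color. However, a holder visits only one location. Among her locations with a given route, only the highest ranked can be her choice, and that one can be identified without those reports. The algorithm is as follows:
\begin{itemize}
\item (Reservation) For each player and each color, \emph{reserve} the highest ranked location that has this holder and this route, if there is one.
\item (Markets) Run a market for each color on the unreserved locations routed to that color.
\item (Offers) Offer each player her award, her match, and all locations she holds.
\end{itemize}

\begin{thm}\label{thm:optimal} (Ratio $1/d$) If $3/\gamma\le d-2$, this algorithm achieves ratio $1/d$ round by round in every game of order $d$. The condition holds for all $d\ge400$ with $c=\lceil d/4\rceil$.
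\end{thm}

The proof has four parts.

\begin{IEEEproof} (Part 1)
This part verifies the conditions of Lemma \ref{lem:offers}. The market for color $\chi_i$, including its reservations, uses only rewards of locations routed to $\chi_i$. By (P1), player $i$ witnesses none of them, so her offers do not depend on her report.

Awards and matches are distinct locations. If a player is sent to a location she holds, it is her highest ranked held location. It is then either reserved or without a route, so it is nobody's match. Thus there are no collisions.
\end{IEEEproof}

For each player $j$, let $X_j$ be the reward of her award, let $I_j$ be the reward of her match, and let $R_j$ be the largest reward among locations of $\script{F}$ that she holds. Each is $0$ if there is no such location. Define:
\[
Y_j=\max[X_j,I_j,R_j],\qquad Y=\sum_j\E[Y_j].
\]
Player $j$ always earns at least $Y_j$. Also, $X\le Y$.

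\begin{IEEEproof} (Part 2)
This part shows that:
\begin{equation}\label{eq:part2}
U\ge\frac Od+\Big(1-\frac1d\Big)Y.
\end{equation}
Suppose $j=i(m)$ for some $m\in\script{O}$. The holder of $m$ has no effect on $X_j$ or $R_j$. It has no effect on $I_j$ either, since $m$ is never routed to $\chi_j$. Hence $Y_j$ is independent of the event that $j$ holds $m$. This event has probability $1/d$, and on it she earns at least $r_m$. Her expected utility is thus at least $r_m/d+(1-1/d)\E[Y_j]$. Every other player $j$ has expected utility at least $\E[Y_j]$. Summing proves \eqref{eq:part2}.
\end{IEEEproof}

\begin{IEEEproof} (Part 3)
This part shows that:
\begin{equation}\label{eq:part3}
\gamma F\le3Y.
\end{equation}
Call $m\in\script{F}$ \emph{exposed} if it has a holder and a route, and there is no higher ranked $m'\in\script{F}$ with the same holder and route such that $i(m)\notin\script{W}_{m'}$. Every reserved location in $\script{F}$ is exposed. Let $D$ be the total reward of the exposed locations.

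Whether $m$ is exposed depends only on holders and routes of locations that $i(m)$ does not witness. By (P2), the probability that $m$ is routed to the color of $i(m)$ and is not exposed equals:
\[
\frac1c\big(\Pr[m\text{ has a route}]-\Pr[m\text{ is exposed}]\big).
\]
The pairs $(i(m),m)$ for which this happens form feasible matchings in the markets. Therefore:
\begin{equation}\label{eq:imports}
\sum_j\E[I_j]\ge\gamma F-\frac1c\E[D].
\end{equation}

To bound $\E[D]$, condition on all colors and routes. Fix a player $j$ and a color, and consider the locations of $\script{F}$ routed to that color. Player $j$ holds them independently, each with probability at most $1/d$. Condition further on the highest ranked one she holds being $m_0$. This reveals nothing about the holders of lower ranked locations.

Any other exposed location $m$ with this holder and route ranks below $m_0$ and satisfies $i(m)\in\script{W}_{m_0}$. The map $m\mapsto i(m)$ is injective, so there are at most $d$ candidates. Each has reward at most $r_{m_0}$ and is held by $j$ with probability at most $1/d$. Including $m_0$ itself, the conditional expected reward of exposed locations with this holder and route is at most $2r_{m_0}$.

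Since $r_{m_0}\le R_j$, summing over players and the $c$ colors gives $\E[D]\le2c\sum_j\E[R_j]$. Substituting into \eqref{eq:imports} yields:
\[
\gamma F\le\sum_j\E[I_j]+2\sum_j\E[R_j]\le3Y.
\]
\end{IEEEproof}

\begin{IEEEproof} (Part 4)
If $3/\gamma\le d-2$, then \eqref{eq:part3} and $X\le Y$ give $X+F\le(d-1)Y$. By \eqref{eq:part2} and \eqref{eq:three}:
\[
U\ge\frac{O+X+F}{d}\ge\frac{\opt(\omega)}{d}.
\]

It remains to check the condition for $d\ge400$ and $c=\lceil d/4\rceil$. Here $c\ge100$, and $(1-1/c)^c$ increases with $c$. A given color is missed by $d$ draws with probability:
\[
(1-1/c)^d\ge(1-1/c)^{4c}\ge0.99^{400}>0.0179.
\]
When balls are placed independently in bins, the occupancy counts are negatively associated \cite{dr}. In particular, the probability that all colors appear is at most the product of their individual probabilities of appearing. Thus $\beta\ge1-e^{-1.79}>4/5$, and:
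\[
\frac3\gamma=\frac{3c}{\beta}\le\frac{15}{16}(d+3)\le d-2.
\]
\end{IEEEproof}

\subsection{A matching converse}

In a game of small order, a manager can adapt one player's shares to rewards that she does not witness. The next theorem shows that this does not overcome the factor $d$.

\begin{thm}\label{thm:converse} (Converse) For $2\le d\le N$:
\[
\rho^*(N,d)\le\frac1d+\frac{(d-1)^2}{dN}.
\]
\end{thm}

\begin{IEEEproof}
For each set $\script{B}$ of $d$ players, create a location $\script{B}$ that is open to, and witnessed by, exactly those players. For each player $j$, create a location $a_j$ that is open to, and witnessed by, only $j$. Use the masked game with any fixed baseline, and suppose ratio $\rho$ is achieved.

For each set $\script{T}$ of $d-1$ players, let $r^{\script{T}}$ equal $\epsilon$ at $a_j$ for $j\in\script{T}$ and at $\script{T}\cup\{i\}$ for $i\notin\script{T}$. Let it be $0$ elsewhere. The optimum for these rewards is $N\epsilon$. Lemma \ref{lem:mask}(a)-(b) gives:
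\begin{equation}\label{eq:sun}
\rho N\le d-1+\sum_{i\notin\script{T}}y_{i,\script{T}\cup\{i\}}(r^{\script{T}}).
\end{equation}

For each set $\script{B}$ of $d$ players, let $\hat r^{\script{B}}$ be the entrywise maximum of the vectors $r^{\script{B}\setminus\{j\}}$ over $j\in\script{B}$, with the entry at $\script{B}$ raised to $1$. Fix $i\in\script{B}$. The vectors $\hat r^{\script{B}}$ and $r^{\script{B}\setminus\{i\}}$ differ only at $\script{B}$, at $a_i$, and at sets containing $\script{B}\setminus\{j\}$ for some $j\in\script{B}\setminus\{i\}$. Player $i$ witnesses all of these. By Lemma \ref{lem:mask}(c):
\[
\sum_{i\in\script{B}}y_{i,\script{B}}(r^{\script{B}\setminus\{i\}})\le\sum_{i\in\script{B}}y_{i,\script{B}}(\hat r^{\script{B}})+4\epsilon d\le1+4\epsilon d.
\]
Thus the terms in \eqref{eq:sun}, averaged over all pairs $(\script{T},i)$, are at most $1/d+4\epsilon$. Hence:
\[
\rho N\le d-1+(N-d+1)(1/d+4\epsilon).
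\]
Letting $\epsilon\to0$ proves the result.
\end{IEEEproof}

\subsection{Discussion}

Theorems \ref{thm:exact} and \ref{thm:simple} give $\rho^*(N,d)\ge\max[\rho_N,1/(2d+2)]$. For the other direction, let $k=\min[d,\lfloor\sqrt N\rfloor]$. A game of order $k$ also has order $d$, so Theorem \ref{thm:converse} gives $\rho^*(N,d)\le2/k$ (this is trivial for $k=1$). Therefore:
\[
\rho^*(N,d)=\Theta\big(1/\min[d,\sqrt N]\big).
\]
Theorems \ref{thm:optimal} and \ref{thm:converse} give $\inf_N\rho^*(N,d)=1/d$ for $d\ge400$. The threshold $400$ has not been optimized. Theorem \ref{thm:simple} and Example 3 give:
\[
1/4\le\rho^*(N,1)\le1/2.
\]
The exact value of $\inf_N\rho^*(N,d)$ for small $d$, including $d=1$, is not determined here.

\section{Bundles of locations}\label{sec:bundles}

This section allows each player to choose any set of locations. Each chosen location is won, independently, by a uniformly random player among those who chose it. A player $i$ who wins the set $S$ earns $v_i(S,\omega)$.

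Assume $v_i(\emptyset,\omega)=0$, that $v_i$ is non-decreasing in $S$, and that it is subadditive:
\[
v_i(S\cup S',\omega)\le v_i(S,\omega)+v_i(S',\omega).
\]
Assume also that $v_i(S,\omega)$ depends only on observations of witnesses of locations in $S$, and that each location has at most $d$ witnesses. Players may now value the same location very differently, so protecting a claimed location can be arbitrarily costly. The benchmark is therefore $\opt_{\mathrm{free}}(\omega)$, the largest total value of an allocation of the free locations. It is the full optimum when all baselines are empty.

Use the simple algorithm of Section \ref{sec:few} with $c=d+1$. Each market now allocates its pool to maximize the total reported value of the allocated bundles. Each player receives all of her offers.

\begin{thm} (Subadditive values) This algorithm satisfies \eqref{eq:T1} and \eqref{eq:B1}. Its expected total utility is at least $\opt_{\mathrm{free}}(\omega)/(2d+1)$.
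\end{thm}

\begin{IEEEproof}
By (P1), the bundle of a player does not depend on her report, which gives \eqref{eq:T1}. It contains her awards, which are distributed as her baseline winnings. This gives \eqref{eq:B1}.

Split the optimal bundle of player $i$ into the locations $S_i'$ that she witnesses and the rest, $S_i''$. In holder mode, the subset of $S_i'$ that she holds is distributed as one part of a uniformly random partition into $d$ labeled parts. By subadditivity, its expected value is at least $v_i(S_i',\omega)/d$.

In market mode, the routes partition $S_i''$ into $d+1$ parts. By (P2), her color selects one of them uniformly, with expected value at least $v_i(S_i'',\omega)/(d+1)$. The selected parts form feasible allocations in the markets.

The two modes have probabilities $d/(2d+1)$ and $(d+1)/(2d+1)$. Hence:
\[
U\ge\frac{\sum_i[v_i(S_i',\omega)+v_i(S_i'',\omega)]}{2d+1}\ge\frac{\opt_{\mathrm{free}}(\omega)}{2d+1}.
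\]
\end{IEEEproof}

\section{Conclusion}

This paper determines, up to constant factors, the cost of honest sharing in location-reward games where players follow suggestions and can be told to sit out. The cost is governed by how many observations must be combined to learn one reward. It is a constant when rewards are seen directly. Over all numbers of players, it is exactly a factor $d$ when at most $d\ge400$ observations are needed. With arbitrary information it is exactly $1/\rho_N$, or about $\sqrt N/2$. In these last two cases, a memoryless lottery does as well in the worst case as any manager with payments and knowledge of future reports. Finding the exact constant for directly observed rewards remains open, as does treating players who may disobey.

\end{document}
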